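# BOUNDED-SCORE MIXING FOR SPARSE SINKHORN LAYERS

Claude

*Autonomous unpublished manuscript*

## Abstract

On a dense support, a doubly stochastic Sinkhorn layer with scores in $[-L,L]$ has a derivative kernel whose spectral gap is bounded below independently of the number $n$ of tokens. We ask how much of this survives at bounded degree. Expansion is not enough: on regular bounded-degree expanders of logarithmic girth, scores of any fixed size can reduce the gap to $n^{-\Omega(1)}$. Our main result is a general repair. Fix $L$ and $\epsilon>0$. For large $n$, every strictly feasible bounded-degree pattern can be extended by $O(n)$ registers, of unit mass and bounded degree, so that the gap is at least $(\log n)^{-2-\epsilon}$ for all scores in $[-L,L]$. Forward iterations and backward tails then contract in polylogarithmic depth. The degree and size constants are exponential in $L/\epsilon$. We also prove that the exponent $2$ is optimal among bounded-degree supports made of identical polylogarithmic-size gadgets wired along a graph of logarithmic girth and minimum degree at least three. Optimality among all supports is not claimed.

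## 1 Introduction

Differentiating a Sinkhorn cycle produces a Markov kernel on the columns. Its mixing time determines how long a reverse pass remembers its input. Anonymous (2027) characterizes the supports and marginals that force this kernel to mix for all finite scores. For a square layer with unit marginals, that criterion always fails, because the feasible polytope has permutation matrices as vertices. The useful question for doubly stochastic attention therefore concerns bounded scores, such as those produced by normalized queries and keys.

The same work offers two tools for this question: a depth rule for expanders at equal scores, and a comparison that extends it to plans of bounded distortion. The distortion bound is left as a hypothesis. We show that it cannot be derived from expansion and a score bound. We then construct sparse supports that mix without it.

**Contribution and scope.** All marginals equal one, and all scores lie in a fixed interval $[-L,L]$.

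- On a regular bounded-degree expander, one edge that lies on no cycle shorter than $c\log n$ allows a polynomially small gap. Unit queries and keys in dimension two suffice (Theorem 1).
- Every large, strictly feasible, bounded-degree pattern has a bounded-degree extension of linear size with gap at least $(\log n)^{-2-\epsilon}$ (Theorem 2). The constants depend on $L$, $\epsilon$ and the original degree. This is the central result.
- A bounded-degree support that branches like a tree, after contracting blocks of polylogarithmic size and up to logarithmic radius, has worst-case gap at most $(\log n)^{-1+o(1)}$. With identical blocks the bound is $(\log n)^{-2+o(1)}$, matching the construction (Theorem 3 and Corollary 2).

**Positioning.** Dense supports have gap at least $1-\tanh^2L$ by projective contraction (Birkhoff, 1957; Franklin & Lorenz, 1989). He (2025) proves logarithmic iteration counts at density above one half. For sparse matrices, the closest result is due to Kwok et al. (2019). They prove linear convergence of a scaling flow when the squared spectral gap exceeds a multiple of $\log n$ times the marginal imbalance. For worst-case scores this requires $L=O(1/\log n)$. Rudelson et al. (2016) control scalings under strong vertex expansion. Expansion also motivates sparse softmax architectures (Zaheer et al., 2020; Shirzad et al., 2023), and Forde (2026a; 2026b) studies Sinkhorn backward tails under contraction hypotheses. We know of no earlier bounded-degree doubly stochastic support with inverse-polylogarithmic gap over a fixed score range.

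## 2 Bounded-Score Calculus and the Quotient Gap

A support $\Omega\subseteq[n]\times[n]$ is *strictly feasible* if it carries a doubly stochastic matrix that is positive on every edge. We view it as a bipartite graph on the set $V$ of $2n$ rows and columns. For $f:V\to\mathbb R$, put $(\nabla f)_{ij}=f_j-f_i$, where $i$ is the row.

Scores $s$ determine a unique doubly stochastic plan (Sinkhorn & Knopp, 1967),

$$P_{ij}=\exp\big(s_{ij}+(\nabla\phi)_{ij}\big),\qquad (i,j)\in\Omega. \tag{1}$$

The usual log-potentials are $u_i=-\phi_i$ and $v_j=\phi_j$. On a connected support, $\phi$ is unique up to a constant. Adding $\nabla f$ to $s$ preserves $P$ and replaces $\phi$ by $\phi-f$. We call $s$ *$L$-realizable* if $\|s-\nabla f\|_\infty\le L$ for some $f$. These scores form a convex set.

The balanced derivative kernel is $M=P^\top P$. Define

$$\operatorname{gap}(P)=1-\sigma_2(P)^2,\qquad \gamma_L(\Omega)=\min_{\|s\|_\infty\le L}\operatorname{gap}(P).$$

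The gap controls the Dobrushin coefficient $\tau$, the largest total-variation distance between two rows, from both sides:

$$(1-\operatorname{gap}(P))^K\le\tau(M^K)\le\sqrt{n/2}\,(1-\operatorname{gap}(P))^K. \tag{2}$$

Let $\mathcal L_P$ be the Laplacian on $V$ with quadratic form $\mathcal E_P(f)=\sum_{ij}P_{ij}(\nabla f)_{ij}^2$. Its spectrum on $\mathbf 1^\perp$ lies in $[\operatorname{gap}(P)/2,\,2]$. Hence

$$\mathcal E_P(f)\ge\tfrac14\operatorname{gap}(P)\,\|f\|_2^2\qquad\text{if $f$ vanishes on at least half of }V. \tag{3}$$

In the next two lemmas, $\Omega$ has degrees at most $d$, with $d\ge2$, and $\gamma=\gamma_L(\Omega)>0$. Both adapt classical arguments and are proved in Appendix A.

**Lemma 1 (Level sets).** *Let $P$ be the plan of an $L$-realizable score. Suppose $F\ge0$ vanishes on at least half of $V$ and satisfies $|\nabla F|\le|\log P|+L$ on every edge. Put $h=4(4\log d+L)/\sqrt\gamma$. Then for every integer $k\ge0$,*

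$$|\{F>kh\}|\le4^{-k}|\{F>0\}|.$$

**Lemma 2 (Local response).** *Let $s,s'$ be $L$-realizable, with $\|s-s'\|_\infty\le B$. Suppose they differ only on edges with both endpoints in $Z$. Normalize their potentials to have the same mean. Then*

$$\|\phi-\phi'\|_2\le\frac{2B\sqrt{|Z|}}{\gamma},\qquad |\phi_x-\phi'_x|\le\frac{4B\sqrt{|Z|}}{\gamma}\,e^{-\sqrt\gamma\operatorname{dist}(x,Z)}.$$

## 3 When Bounded Scores Defeat Expansion

**Theorem 1 (Long-cycle obstruction).** *Let $\Omega$ be $d$-regular with equal-score gap $\gamma_0>0$. Suppose some edge lies on no cycle shorter than $g$. For every $L>0$,*

$$\gamma_L(\Omega)\le C(d,\gamma_0,L)\,e^{-\gamma_0Lg/26}.$$

*The bound is achieved by scores $s_{ij}=L\langle q_i,k_j\rangle$ with unit vectors $q_i,k_j\in\mathbb R^2$.*

*Proof.* Let $e=(i_0,j_0)$ be the edge, and let $t$ be the largest multiple of four with $t\le g-1$. Put

$$\chi(x)=\min\{t,\operatorname{dist}_{\Omega-e}(i_0,x)\},\qquad s_{ij}=L\sin\big(\tfrac\pi2(\chi_i-\chi_j)\big).$$

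The sine subtraction formula gives the dot-product form. The score $s+L\nabla\chi$ equals $Lt$ on $e$ and zero elsewhere. So for some $\psi$ with median zero,

$$P=d^{-1}e^{\nabla\psi}\ \text{ off }e,\qquad \psi_{i_0}-\psi_{j_0}\ge Lt-\log d,$$

where the inequality comes from $P_e\le1$.

Let $A$ be the plan equal to $1/d$ on every edge, and let $f=\min\{\psi_+,1\}$. The two plans have the same marginals, so $\sum(P-A)\nabla f=0$. Since $|e^z-1|\ge\frac12\min\{|z|,1\}$, each term off $e$ is at least $\frac12A(\nabla f)^2$. The term at $e$ is at least $-1$. Thus $\mathcal E_A(f)\le3$, and (3) gives $|\{\psi\ge1\}|\le12/\gamma_0$. The same bound holds for $\{\psi\le-1\}$.

It follows that $[\psi_{j_0},\psi_{i_0}]\setminus(-1,1)$ contains an open interval, free of values of $\psi$, of length

$$\ell=\gamma_0(Lt-\log d-2)/26.$$

We may assume $\ell>\log d$, since otherwise the claim holds by enlarging $C$. Let $S$ consist of the vertices beyond this interval, on the side away from zero. Then $|S|\le\min\{n,12/\gamma_0\}$, and $e$ leaves $S$.

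Every other edge leaving $S$ has $|\nabla\psi|\ge\ell$. Its mass is at most one, so it is at most $e^{-\ell}/d$. These edges carry total mass at most $\eta=12e^{-\ell}/\gamma_0$.

The signed mass leaving $S$ equals the number of rows in $S$ minus the number of columns, which is an integer. Therefore $P_e\le\eta$ or $P_e\ge1-\eta$. In the first case $S$ has boundary mass at most $2\eta$. In the second case $\{i_0,j_0\}$ does. Applying (3) to the indicator gives $\operatorname{gap}(P)\le8\eta$. □

For bipartite Ramanujan graphs of fixed degree and logarithmic girth (Lubotzky et al., 1988), this gives $\gamma_L\le n^{-\Omega(L)}$. By (2), the required tail depth is polynomial for every fixed $L>0$, although it is logarithmic at equal scores.

## 4 Ladder Registers Force Bounded-Score Mixing

The obstruction works by accumulating a potential difference of order $\log n$ across one connection. Our construction tolerates such differences. It provides many alternative connections, at offsets covering the whole possible range, so that one of them always conducts. The offsets are forced by the marginal constraints and use no score bias. The idea is analogous to the multi-tanh principle of analog circuit design (Gilbert, 1998).

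**Theorem 2 (Sparse repair).** *Fix $L\ge1$, $\epsilon\in(0,1]$ and an integer $d_0\ge1$. There is $C_*=d_0^2e^{O(L/\epsilon)}$ such that the following holds for all sufficiently large $n$. Every strictly feasible support $\Omega_0$ on $n$ token rows and columns, with degrees at most $d_0$, extends to a strictly feasible square support $\Omega$ such that:*

1. *$\Omega$ has at most $C_*n$ rows, and all degrees are at most $C_*$.*
2. *The restriction of $\Omega$ to the tokens is $\Omega_0$.*
3. *For all $\|s\|_\infty\le L$, every token column receives mass at least $e^{-4L}/(d_0+1)$ from token rows.*
4. *$\gamma_L(\Omega)\ge(\log n)^{-2-\epsilon}$.*

Scores on register edges are also arbitrary in $[-L,L]$.

### 4.1 Expanders under weak forcing

A *$\sigma$-expander* is a $\Delta$-regular multigraph whose nontrivial adjacency eigenvalues have modulus at most $\sigma\Delta$. They exist in every sufficiently large order, with $\Delta=\sigma^{-O(1)}$ depending only on $\sigma\le1/2$ (Alon, 2021). Loops are ignored below.

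**Lemma 3 (Rigidity).** *Consider a $\sigma$-expander of degree $\Delta$ on $N$ vertices, with $\sigma\le2^{-10}$. Let $\Phi$ be a vertex function with median $\mu$, and let $\ell>0$. Suppose an antisymmetric edge flow $F$ satisfies:*

- *$|F|\le1$;*
- *$F(x\to y)\ge1/2$ whenever $\Phi_x-\Phi_y\ge\ell$;*
- *the net outflow at every vertex has modulus at most $\Delta/32$.*

*Then at most $N/16$ vertices have $|\Phi-\mu|>47\ell$, and every vertex has*

$$|\Phi-\mu|\le47\ell\left(1+\frac{\log N}{\log(1/\sigma)}\right).$$

*Proof.* Let $S_k=\{\Phi>\mu+k\ell\}$, so $|S_0|\le N/2$. For $k\ge1$, let $E$ count the edges leaving $S_k$, and let $E'$ count those among them that end in $S_{k-1}$. Expansion gives $E\ge\Delta|S_k|/4$. Summing outflows over $S_k$ gives

$$\tfrac12(E-E')-E'\le\Delta|S_k|/32\le E/8.$$

Hence $E'\ge E/4\ge\Delta|S_k|/16$. In particular $|S_{k-1}|\ge\frac{17}{16}|S_k|$, so $|S_{46}|\le N/32$.

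For $k>46$, the expander mixing lemma (Hoory et al., 2006) gives

$$\frac{|S_k|}{16}\le\frac{|S_k||S_{k-1}|}{N}+\sigma\sqrt{|S_k||S_{k-1}|}.$$

The first term on the right is at most $|S_k|/32$. Therefore $|S_k|\le2^{10}\sigma^2|S_{k-1}|\le\sigma|S_{k-1}|$. Iterate this bound, and repeat the argument with $(-\Phi,-F)$. □

### 4.2 Construction

**Parameters.** Put

$$\ell=2L+2,\quad a=47\ell,\quad \delta=\epsilon/10,\quad \sigma=e^{-a/\delta},\quad q=\lceil5e^{1+2a+2L}\rceil.$$

Let $\Delta_H$ be an absolute constant for which $2^{-10}$-expanders of that degree exist. Choose an integer $R$ between $\log n(\log\log n)^2$ and twice that number. Set

$$D=6\Delta_HR,\qquad D_0=RD,\qquad N=\lceil n/D_0\rceil,$$

$$w'=64d_0,\qquad w=32(2q+2w'\Delta_H+2\Delta_H+d_0).$$

Take a $2^{-10}$-expander $H$ of degree $\Delta_H$ on $[N]$, and orient its edges.

**An auxiliary multigraph.** The nodes of $G$ are triples $(x,k,z)$ with $x\in[N]$ and $-R\le k\le R$. The index $z$ ranges over $[D_0]$ when $k=0$ and over $[D]$ otherwise. Fixing $x$ gives a *ladder*, and fixing $(x,k)$ gives a *cell* at level $k$. There are four kinds of edges.

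- *Core edges.* Each cell carries a $\sigma$-expander, with every edge repeated $2w$ times.
- *Rungs.* For $-R\le k<R$ and $z\in[D]$, there are $q$ parallel edges between $(x,k,z)$ and $(x,k+1,z)$.
- *Backbone edges.* For each edge $xy$ of $H$ and each $z\in[D_0]$, there are $2w'$ parallel edges between $(x,0,z)$ and $(y,0,z)$.
- *Taps.* For each oriented edge $x\to y$ and each level $k$, there are two parallel edges between $(x,k,z_k)$ and $(y,0,z_k)$, where $z_k=k+R+1$.

Give each edge $e$ a reference share $p^0_{e\alpha}$ at each endpoint $\alpha$. A rung has share $1/q$ at its lower endpoint and $1-1/q$ at its upper endpoint. All other shares are $1/2$.

Assign the token rows $i$ injectively to level-zero nodes $c(i)$. Define

$$b_\alpha=\sum_{e\ni\alpha}p^0_{e\alpha}+d_0\,\mathbf 1\{\alpha=c(i)\text{ for some }i\}.$$

The edge multiplicities make $b_\alpha$ a positive integer.

**The support.** The columns of $\Omega$ are the token columns, together with $b_\alpha$ columns for each node $\alpha$. Each edge of $G$ becomes a row, adjacent to all columns of its two endpoints. Each token row $i$ keeps its neighbors in $\Omega_0$ and is also joined to all columns of $c(i)$. Finally, add $d_0$ register rows with the same neighborhood as $i$. We call these $d_0+1$ rows the *copies* of $i$.

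### 4.3 Proof of Theorem 2

Constants $c,C$ and $O(\cdot)$ may depend on $L,\epsilon,d_0$.

**Feasibility and size.** Let $Q$ be a doubly stochastic matrix supported on $\Omega_0$ and positive there. Split each edge row according to $p^0$. Let each copy of $i$ send $Q_{ij}/(d_0+1)$ to token column $j$ and its remaining mass to $c(i)$. Within each node, spread mass evenly over the columns. The resulting plan is doubly stochastic and positive on $\Omega$.

There are $3D_0N\le6n$ nodes. Their degrees and loads $b_\alpha$ are at most $d_0e^{O(L/\epsilon)}$, with an absolute constant in the exponent. Token columns have degree at most $d_0(d_0+1)$. This proves claims 1 and 2.

Now fix $\|s\|_\infty\le L$. Two rows, or two columns, with the same neighborhood have potentials within $2L$, by their normalization equations. Their entries therefore agree within a factor $e^{4L}$. Token columns receive all their mass from copies of token rows, so claim 3 follows.

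**Flows.** For a node $\alpha$, put $\Phi_\alpha=\log\sum_{j\in\alpha}e^{\phi_j}$. The row $e=\alpha\beta$ sends to $\alpha$ the mass

$$p_{e\alpha}=\frac1{1+\exp(\Phi_\beta-\Phi_\alpha+\theta)},\qquad|\theta|\le2L. \tag{4}$$

Define the antisymmetric flow $J_e(\alpha\to\beta)=p_{e\alpha}-p^0_{e\alpha}$. Always $|J_e|\le1$. If $e$ is not a rung, then $|J_e|\le1/2$, and $J_e(\alpha\to\beta)\ge1/4$ whenever $\Phi_\alpha-\Phi_\beta\ge\ell$.

The net outflow of $J$ is zero at nodes without a token. The copies of $i$ have total mass $d_0+1$, and their token columns can absorb at most $d_0$. So they send between $1$ and $d_0+1$ to $c(i)$, and the net outflow there has modulus at most $d_0$.

**Step 1: each cell is rigid.** In a cell, let $F$ be $1/w$ times the sum of $J$ over the $2w$ repetitions of an expander edge. A node meets at most $2q+2w'\Delta_H+2\Delta_H$ non-core edges. By the choice of $w$, the net outflow of $F$ has modulus at most $1/32$.

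Let $\mu_{x,k}$ be a median of $\Phi$ on the cell. By Lemma 3, at least $15/16$ of its nodes are within $a$ of $\mu_{x,k}$, and all are within

$$\omega=a+\delta\log D_0. \tag{5}$$

**Step 2: each ladder rises in small steps.** Cut ladder $x$ between levels $k$ and $k+1$, and consider the side that does not contain level zero. It has no tokens and no backbone edges. At most $6\Delta_HR=D$ taps meet it, and they carry flow at most $D/2$ in total. Conservation of flow shows that the $qD$ rungs across the cut satisfy

$$D/2\le\sum_e p_{e,\mathrm{lower}}\le3D/2. \tag{6}$$

Let $\eta=\mu_{x,k+1}-\mu_{x,k}$ and $\bar\eta=\log(2q)+2\omega+2L$. If $\eta>\bar\eta$, then (4) makes every lower share less than $1/(2q)$. If $\eta<-\bar\eta$, every lower share exceeds $1/2$. Both contradict (6), so $|\eta|\le\bar\eta$.

When neither level is zero, we also have $\eta\ge1$. Indeed, at least $7/8$ of the rungs then have both endpoints within $a$ of their medians. If $\eta<1$, each of these has lower share at least

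$$\frac1{1+e^{1+2a+2L}}\ge\frac5{2q}.$$

Their total would be at least $35D/16$, again contradicting (6). Consequently,

$$\mu_{x,R}-\mu_{x,0}\ge R-1-\bar\eta,\qquad \mu_{x,0}-\mu_{x,-R}\ge R-1-\bar\eta. \tag{7}$$

**Step 3: every edge of $H$ has a conducting tap.** On an edge of $H$, let $F$ be the total backbone flow divided by $w'D_0$. Then $|F|\le1$. By (5), $F(x\to y)\ge1/2$ whenever $\mu_{x,0}-\mu_{y,0}\ge\ell+2\omega$. Summing the outflow of $J$ over a ladder bounds the net outflow of $F$ by

$$\frac{D/2+d_0D_0}{w'D_0}\le\frac1{32}.$$

Lemma 3, applied to $x\mapsto\mu_{x,0}$, gives

$$|\mu_{x,0}-\mu_{y,0}|\le94(\ell+2\omega)(1+\log N)=O(\log n\log\log n).$$

For large $n$ this is less than $R-1-\bar\eta$. By (7), $\mu_{y,0}$ lies between $\mu_{x,-R}$ and $\mu_{x,R}$. Since the steps have size at most $\bar\eta$, some level $k$ satisfies $|\mu_{x,k}-\mu_{y,0}|\le\bar\eta$.

Call an edge of $G$ *live* if $\Phi$ changes across it by at most $\bar\eta+2\omega$. All core edges and rungs are live, and so is at least one tap for each edge of $H$. Since $\bar\eta+2\omega=4\delta\log D_0+O(1)$, equation (4) and the comparison of columns within a node show that every active entry of a live row is at least

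$$\kappa=cD_0^{-4\delta}.$$

**Step 4: the spectral gap.** Form a graph $\Gamma$ on the columns, joining two columns when some row gives each of them mass at least $\kappa$. This graph has bounded degree. For a function $f$ on the columns,

$$\langle f,(I-M)f\rangle=\sum_i\operatorname{Var}_{P_{i\cdot}}(f)\ge c\kappa\,\mathcal D,\qquad \mathcal D=\sum_{jj'\in\Gamma}(f_j-f_{j'})^2. \tag{8}$$

Choose one representative column for each node. Live edges join the corresponding representatives in $\Gamma$, and every other node column is adjacent to its representative.

Each token column receives mass at least $1/(d_0(d_0+1))$ from some copy of a token row $i$. The copies of $i$ together send at least one unit to $c(i)$. By the comparison of equal neighborhoods, each copy sends a constant amount to each column of $c(i)$. After decreasing the constant in $\kappa$, every token column is therefore adjacent to a representative as well.

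Let $\mathcal D_x$ be the part of $\mathcal D$ on the core edges and rungs between representatives in ladder $x$. By expansion, the squared oscillation of $f$ on any of its cells is at most $C\mathcal D_x$. By Cauchy–Schwarz along the rungs, the averages of $f$ over $z\in[D]$ at any two levels differ by at most $(2R\mathcal D_x/D)^{1/2}$. Since $D\ge R$, the squared oscillation on the whole ladder is at most $C\mathcal D_x$.

Choose one value $f_x$ from each ladder. The live taps give $\sum_{xy\in H}(f_x-f_y)^2\le C\mathcal D$. Expansion of $H$ then gives a constant $\bar f$ with $\sum_x(f_x-\bar f)^2\le C\mathcal D$. Each ladder has $3RD=O(R^2)$ nodes, and every remaining column is adjacent to a representative. Hence

$$\sum_j(f_j-\bar f)^2\le CR^2\mathcal D.$$

Together with (8), this yields $\operatorname{gap}(P)\ge cR^{-2-8\delta}$. For large $n$, that is at least $(\log n)^{-2-\epsilon}$. □

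## 5 Limits of Tree-Like Topology

The factor $R^2$ above comes from the size of a ladder. We now show that no other small gadget can avoid a comparable loss when it is wired along a graph of large girth.

Call $\Omega$ *$(m,g)$-tree-like* if $V$ can be partitioned into blocks of size at most $m$ whose adjacency graph has minimum degree at least three and girth at least $g$, where $g\ge3$. This adjacency graph is simple: two distinct blocks are adjacent when some edge joins them. There is no restriction on the edges inside a block or between adjacent blocks.

Call $\Omega$ a *lift* of a bipartite multigraph if it is obtained by replacing each vertex with a fiber of a common size, and each edge with a perfect matching between two fibers. This describes identical gadgets wired by permutations. Every regular support is a lift of a two-vertex multigraph.

**Theorem 3 (Tree-like obstruction).** *Let $L>0$, and let $\Omega$ be strictly feasible and $(m,g)$-tree-like, with degrees at most $d$, where $d\ge2$. Put $\Lambda=\log(mdg)$. There is a constant $A$, depending only on $L$, such that:*

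1. *$\gamma_L(\Omega)\le A\Lambda^3/g$.*
2. *If $\Omega$ is also a lift of a multigraph with at most $m$ vertices, then $\gamma_L(\Omega)\le A\Lambda^4/g^2$.*

The proof follows a closed sequence of scores with values in a lattice. A large gap would keep the potentials near that lattice. It would also make the potential at a chosen root move in small steps. The sequence is built so that these two properties are incompatible.

*Proof.* We may assume $L\le1$. Write $\gamma=\gamma_L(\Omega)$, and suppose the bound in question fails. Since $\gamma\le1$, in either case $\gamma\ge A\Lambda^4/g^2\ge g^{-2}$. Put

$$r=\lfloor g/2\rfloor-1,\qquad \rho=\lceil C_1\Lambda/\sqrt\gamma\rceil,\qquad B=Lr/2.$$

We first take the absolute constant $C_1$ large, and then take $A$ large. This ensures $4\rho\le r$. The minimum-degree condition gives $2n\ge2^r$, so

$$n\ge48^2mdg^5. \tag{9}$$

The choice of $C_1$ also makes the pointwise bound of Lemma 2 at most $B/24$ whenever

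$$|Z|\le mdg\quad\text{and}\quad\operatorname{dist}(x,Z)\ge\rho-1. \tag{10}$$

The step in Lemma 1 satisfies $h\le20\Lambda/\sqrt\gamma$. Therefore

$$\frac Bh\ge\frac{Lg\sqrt\gamma}{160\Lambda}\ge\frac{L\sqrt A}{160}\,\Lambda. \tag{11}$$

If bound 1 fails, we also have $B/h\ge LA\rho\Lambda/(320C_1)$.

**Step 1: choose a root.** Let $\phi^0$ be the zero-score potential with median zero. Call a vertex *bad* if $|\phi^0|>B/24$ there. Applying Lemma 1 to the positive and negative parts of $\phi^0$, the fraction of bad vertices is at most $4^{-\lfloor B/(24h)\rfloor}$.

In case 2, $\phi^0$ is constant on each fiber. To see this, average a positive plan over each matching. This shows that the base multigraph is scalable, and its potentials lift to $\Omega$. Each fiber contains at least a $1/m$ fraction of $V$, so (11) excludes bad vertices altogether.

In case 1, there are at least $2n/m$ blocks, and each bad vertex is within block distance $3\rho$ of at most $(md+1)^{3\rho}$ of them. The stronger bound on $B/h$ shows that these neighborhoods do not cover all blocks.

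In either case, we obtain a block $o$ with no bad vertex within block distance $3\rho$.

**Step 2: sweep the tree.** The blocks within distance $r$ of $o$ induce a tree $\mathcal T$. List the blocks of depth at most $\rho$ in depth-first preorder, as $x_1=o,x_2,\dots,x_K$. Let $U_t$ be the union of $x_1,\dots,x_t$ and all descendants of those among them that have depth $\rho$. Define

$$s^t=B\,\nabla\mathbf 1_{U_t}\ \text{ on edges inside }\mathcal T,\qquad s^t=0\ \text{ elsewhere}.$$

Then $s^0=s^K=0$, and all scores lie in $B\mathbb Z$.

Each $s^t$ is $L$-realizable. Let $\chi$ equal one through depth $\rho$, decrease linearly to zero at depth $r$, and vanish outside $\mathcal T$. Then

$$\|s^t-B\nabla(\chi\mathbf 1_{U_t})\|_\infty\le B/(r-\rho)\le L.$$

By the depth-first ordering, every edge with $s^t\ne0$ touches a block on the path from $o$ to $x_t$. The endpoints of these edges have depth at most $\rho$, and there are at most $2(\rho+1)md\le mdg$ of them.

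Let $\phi^t$ be the potential of $s^t$, normalized to have the same mean as $\phi^0$.

**Step 3: potentials stay near the lattice.** By Lemma 2, at most $48^2mdg^5$ vertices have $|\phi^t-\phi^0|>B/24$. By (10), none of them has depth $2\rho$ or more. Define

$$F=\big(\operatorname{dist}(\phi^t,B\mathbb Z)-B/12\big)_+$$

through depth $3\rho$, and set $F=0$ elsewhere. There are no bad vertices in this region, so $F$ is supported on the exceptional vertices just counted. By (9), it vanishes on at least half of $V$.

On every edge where $F$ changes, equation (1) and $s^t\in B\mathbb Z$ give

$$|\nabla F|\le\operatorname{dist}(\nabla\phi^t,B\mathbb Z)\le|\log P|,$$

where $P$ is the plan of $s^t$. Lemma 1 and (11) now give $\max F=O(h\Lambda)\le B/12$. Thus $\phi^t$ is within $B/6$ of $B\mathbb Z$ throughout $o$, for every $t$.

**Step 4: follow one vertex.** Fix $y\in o$.

If $x_t$ has depth less than $\rho$, then $s^t-s^{t-1}=B\nabla\mathbf 1_{x_t}$ on the whole support. Hence

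$$\phi^t=\phi^{t-1}-B\mathbf 1_{x_t}+\frac{B|x_t|}{2n}.$$

The last term is at most $B/24$, by (9).

If $x_t$ has depth $\rho$, the scores change only between $x_t$ and its parent. By (10), $|\phi^t_y-\phi^{t-1}_y|\le B/24$.

So $\phi^t_y$ moves by at most $B/24$ at every step $t\ge2$. By Step 3, its nearest multiple of $B$ cannot change during these steps. That multiple is $-B$ at $t=1$. It is $0$ at $t=K$, because $\phi^K=\phi^0$. This is a contradiction. □

## 6 Support Design Consequences

**Finite cycles inherit the balanced gap.** An implementation differentiates the actual cycle kernels $M_t=C_t^\top R_t$, where $R_t$ and $C_t$ are the row-normalized and column-normalized plans of cycle $t$. Spectral analyses of global convergence appear in Qu et al. (2023) and He (2026). We include a short argument for the form needed here.

**Corollary 1 (Polylogarithmic depth).** *Let $\Omega$ be a support from Theorem 2 and let $\|s\|_\infty\le L$. Start Sinkhorn's algorithm at $v_0=0$. There is $T=O((\log n)^{3+\epsilon})$ such that, for $\xi\in(0,1)$, the oscillation of $v_t-v$ is at most $\xi$ after*

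$$O\big(T[(\log n)^{2+\epsilon}+\log(1/\xi)]\big)$$

*cycles. Once this oscillation is at most $1/(4T)$, the product of any $T$ consecutive actual kernels has Dobrushin coefficient at most $0.7$. The constants depend only on $L,\epsilon,d_0$.*

*Proof.* Let $n'$ be the number of columns and put $T=\lceil\gamma_L^{-1}\log(2n')\rceil$. Every entry of the $T$-th power of $M$ is at least $1/(2n')$.

The vector $y_t=e^{v_t-v}$ satisfies $y_{t+1}=1/P^\top(1/Py_t)$, with entrywise reciprocals. Jensen's inequality gives

$$y_{t+1}\le My_t,\qquad 1/y_{t+1}\le M(1/y_t).$$

In particular, the oscillation $\theta$ of $\log y_t$ never increases. Rescale so that $e^{-\theta/2}\le y_t\le e^{\theta/2}$. One of $y_t$ and $1/y_t$ is at most one on at least half the columns. After $T$ cycles, its maximum is at most $\frac34e^{\theta/2}+\frac14$. So $\theta$ decreases by at least $c\min\{1,\theta\}$ every $T$ cycles.

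Lemma 1, applied on both sides of a median of $\phi$, bounds the initial oscillation by $O(\gamma_L^{-1/2}\log n)$. This proves the first claim.

If the oscillation is at most $\xi$, then $R_t,C_t\ge e^{-\xi}P$ entrywise, so $M_t\ge e^{-2\xi}M$. For $\xi\le1/(4T)$, every entry of a $T$-cycle product is at least $e^{-1/2}/(2n')>0.3/n'$. The second claim follows. □

Each cycle costs $O(n)$ operations. Some growth in depth is unavoidable on any support of degree at most $d$: the condition $\tau(M^K)<1$ requires every pair of columns to be within distance $4K$, and hence $K=\Omega(\log n/\log d)$.

**Ladders have the best exponent among tree-like gadget designs.**

**Corollary 2 (Optimal exponent).** *Fix $L\ge1$. Consider families of strictly feasible bounded-degree supports on $n$ columns that are $(m,g)$-tree-like lifts of multigraphs with at most $m$ vertices, where $m=(\log n)^{O(1)}$ and $g=\Omega(\log n)$. Every such family has $\gamma_L\le(\log n)^{-2+o(1)}$. For every $\epsilon>0$, some such family has $\gamma_L\ge(\log n)^{-2-\epsilon}$.*

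*Proof.* The upper bound is Theorem 3. For the lower bound, use the construction of Section 4 with diagonal $\Omega_0$ and one token at every level-zero node. Take $H$ to be a non-bipartite Ramanujan Cayley graph of sufficiently large fixed degree and logarithmic girth (Lubotzky et al., 1988). Orient its edges by choosing one generator from each inverse pair.

Group each ladder with its tokens and with the rows of its outgoing edges. These blocks have size $O(R^2)$, and their adjacency graph is $H$. The group translations exhibit the support as a lift with one fiber for each vertex of a block. Theorem 2 gives the gap. □

## 7 Computational Scope, Limitations, and Conclusion

**Construction cost.** Given the three expanders used in Section 4, the support can be written down in $O(n)$ time. It does not depend on the scores, and no realized plan needs to be inspected.

**Limitations.** The constant $C_*$ is exponential in $L/\epsilon$ and is very large with the parameters used here. Theorem 2 is therefore an asymptotic result, not a ready attention mask. Adding registers changes the function computed by the layer, and we make no claim about task quality. Heavy registers and registers of unbounded degree are outside our setting. Theorem 3 needs its tree-like hypothesis. We have not determined whether some other bounded-degree support has a gap independent of $n$, or whether the degree in Theorem 2 can be made independent of $L$.

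**Conclusion.** Equal-score expansion can misjudge the tail depth of a sparse Sinkhorn layer by a polynomial factor, because small scores accumulate along long cycles. Ladder registers absorb the accumulated potential. They give polylogarithmic depth at bounded degree and linear size, with the best gap exponent available to small identical gadgets wired at logarithmic girth.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## Reproducibility Statement

There are no experiments. The construction is specified in Section 4.2, and the proofs are in Sections 3–6 and Appendix A.

## References

Noga Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021.

Anonymous. Transport topology for fixed-support Sinkhorn layers. Submission to ICLR, 2027.

Garrett Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85, 1957.

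Stephen Demko, William F. Moss, and Philip W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

Dylan Forde. Block-wise differentiable Sinkhorn attention: Tail-refinement gradients with a gap-aware dustbin bridge. arXiv:2605.08123, 2026a.

Dylan Forde. Support topology and gradient mixing in Sinkhorn layers. arXiv:2609.07954, 2026b.

Joel Franklin and Jens Lorenz. On the scaling of multidimensional matrices. *Linear Algebra and its Applications*, 114/115, 1989.

Barrie Gilbert. The multi-tanh principle: A tutorial overview. *IEEE Journal of Solid-State Circuits*, 33, 1998.

Mikhail Gromov and Vitali Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 105, 1983.

Kun He. Phase transition of the Sinkhorn–Knopp algorithm. arXiv:2507.09711, 2025.

Kun He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.

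Shlomo Hoory, Nathan Linial, and Avi Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43, 2006.

Tsz Chiu Kwok, Lap Chi Lau, and Akshay Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213, 2019.

Alexander Lubotzky, Ralph Phillips, and Peter Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

Zhaonan Qu, Alfred Galichon, Wenzhi Gao, and Johan Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.

Mark Rudelson, Alex Samorodnitsky, and Ofer Zeitouni. Hafnians, perfect matchings and Gaussian matrices. *Annals of Probability*, 44, 2016.

Hamed Shirzad et al. Exphormer: Sparse transformers for graphs. In *International Conference on Machine Learning*, 2023.

Richard Sinkhorn and Paul Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics*, 21, 1967.

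Manzil Zaheer et al. Big Bird: Transformers for longer sequences. In *Advances in Neural Information Processing Systems*, 2020.

## A Level-Set and Response Estimates

*Proof of Lemma 1.* This is the concentration argument of Gromov & Milman (1983), with an entropy bound in place of a Lipschitz bound. At a vertex $x$, separate the incident entries according to whether they exceed $d^{-3}$. The function $p\log^2p$ increases on $(0,e^{-2}]$, so

$$\sum_{e\ni x}P_e\log^2P_e\le9(1+d^{-2})\log^2d\le16\log^2d.$$

By Minkowski's inequality, $\sum_{e\ni x}P_e(\nabla F)_e^2\le(4\log d+L)^2$.

For $t\ge0$, apply (3) to $f=\min\{(F-t)_+,h\}$. Every edge on which $f$ changes touches $\{F>t\}$. Therefore

$$\tfrac14\gamma h^2\,|\{F>t+h\}|\le\mathcal E_P(f)\le(4\log d+L)^2\,|\{F>t\}|.$$

By the choice of $h$, each step reduces the size of the level set by a factor of at least four. □

*Proof of Lemma 2.* We use the polynomial approximation method of Demko et al. (1984). Interpolate linearly from $s'$ to $s$. Every intermediate score is $L$-realizable, so every intermediate plan has gap at least $\gamma$. The potential with fixed mean is smooth along the segment, by the implicit function theorem.

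Differentiating the marginal equations gives $\mathcal L_P\dot\phi=\nu$, where

$$\nu_i=\sum_jP_{ij}\dot s_{ij},\qquad \nu_j=-\sum_iP_{ij}\dot s_{ij}.$$

The vector $\nu$ has mean zero, is supported on $Z$, and satisfies $\|\nu\|_2\le B\sqrt{|Z|}$. Hence $\|\dot\phi\|_2\le2B\sqrt{|Z|}/\gamma$.

Let $k=\operatorname{dist}(x,Z)$. If $k=0$, the pointwise bound follows from the norm bound. Otherwise, the rescaled Chebyshev polynomial gives a polynomial $p$ of degree less than $k$ with

$$|1-\lambda p(\lambda)|\le2e^{-k\sqrt\gamma}\qquad\text{for }\gamma/2\le\lambda\le2.$$

The vector $p(\mathcal L_P)\nu$ vanishes at $x$. Thus

$$|\dot\phi_x|\le\big\|\big(\mathcal L_P^{-1}-p(\mathcal L_P)\big)\nu\big\|_2\le\frac{4B\sqrt{|Z|}}\gamma\,e^{-k\sqrt\gamma},$$

where the inverse is taken on $\mathbf 1^\perp$. Integrating both estimates along the segment proves the lemma. □
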